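# DRIP: Distributionally Robust Improvement over an Unknown Behavior Policy at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe policy improvement when the behavior policy is unknown. From $N$ logged episodes, a learner must return a policy that, with high probability, is at most $\zeta$ worse than the policy that produced them. For general stochastic behavior policies, existing guarantees have $\zeta$ of order $N^{-1/2}$ or larger, while the known lower bound for learners that observe rewards is of order $1/N$. We close this gap. Given $K$ candidates for either the behavior policy or the environment, the minimax value of $\zeta$ is $\Theta(\log(K/\delta)/N)$ for returns in $[0,1]$, with no dependence on the horizon. With a policy class, one $\chi^2$-robust objective also competes optimally with every policy in the class. We further obtain $1/N$ rates under value realizability alone, and in tabular problems with any number of actions. Learners that ignore the rewards cannot beat $N^{-1/2}$ in any of these settings.

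## 1 Introduction

Offline reinforcement learning (RL) builds a policy from the records of another decision maker, such as a clinician or a deployed system. The first requirement on the new policy is that it should not be worse than the one it replaces. If the behavior policy is known, the learner can always fall back on it. Often it is known only through its records, and the fallback must itself be learned.

Existing approaches are of three kinds:

- (i) Clone the behavior policy (Rajaraman et al., 2020; Foster et al., 2024).
- (ii) Improve cautiously on a clone (Simão et al., 2020).
- (iii) Optimize against a pessimistic or adversarial critic (Cheng et al., 2022; Uehara and Sun, 2022; Moulin et al., 2025).

For general stochastic behavior, all of their high-probability guarantees decay as $N^{-1/2}$ or more slowly. Rates of $1/N$ are known for deterministic or optimal demonstrators, and for tabular problems in expectation. Foster et al. show that $N^{-1/2}$ is unavoidable without rewards. Kumar et al. (2022) ask when offline RL can beat cloning on the same data, and show that for a deterministic expert it cannot in the worst case. To our knowledge, the optimal rate for a stochastic behavior policy with observed rewards has remained undetermined.

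Our starting point is DROMO (Liu, Chen and Zhong, 2021). Its critic carries the penalty $\sqrt{\operatorname{Var}_{a}Q(s,a)/|\mathcal D(s)|}$, where $|\mathcal D(s)|$ counts visits to $s$. The penalty stands for a worst case over a $\chi^2$-ball of action distributions, and DROMO uses it to suppress out-of-distribution actions.

The same expression is the error made by cloning an unknown policy at $s$. Moreover, tilting the policy along $Q(s,\cdot)$ gains an amount proportional to the same variance $v$, and
$$v-\sqrt{v/n}\ \ge\ -1/(4n).$$
This suggests that the variance across actions can pay for the cloning error it causes. The calculation is only a heuristic, since $Q$ is unknown and the tilt changes the state distribution.

Our contribution is to make it rigorous through a family of methods that we call *distributionally robust improvement of a policy* (DRIP). The table gives the resulting values of $\zeta$, omitting constants and the dependence on $\delta$.

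| Learner is given | Earlier rate in $N$ | This work | Lower bound |
|---|---|---|---|
| $K$ policies, including the behavior policy | $N^{-1/2}$ | $\log K/N$ | $\log K/N$ |
| $K$ models, including the environment | $N^{-1/2}$ | $\log K/N$ | $\log K/N$ |
| $K$ functions that approximate every $Q^\pi$ to within $1/N$ | $N^{-1/2}$ or slower | $H\log K/N$ | $\log K/N$ |
| $S$ states, any number of actions | $N^{-1/2}$ | $S\log N/N$ | $S/N$ |

In the last three rows the behavior policy is arbitrary and may depend on the whole history. Section 3 presents the methods and Section 4 the guarantees.

## 2 Preliminaries

### 2.1 Episodic MDP and Policy Evaluation

An episode is $\tau=(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$. States, actions and rewards take finitely many values. The states are split into $H$ nonempty layers, and $S$ is their total number. Given the past, the law of $(r_h,s_{h+1})$ depends only on $(s_h,a_h)$. Rewards are nonnegative, and their sum from any state onward is at most $1$. We write $R=\sum_h r_h$ and $J(\pi)=\mathbb E_\pi R$.

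Policies may be randomized and history dependent. Let $\pi(\tau)$ be the product of the probabilities that $\pi$ assigns to the actions in $\tau$. The law of an episode factors as $P_\pi(\tau)=\mu(\tau)\pi(\tau)$, where $\mu$ depends only on the environment. Writing $\int F=\sum_\tau\mu(\tau)F(\tau)$, define
$$D^2(\pi,\pi')=\int(\sqrt\pi-\sqrt{\pi'})^2,\qquad \chi^2(\pi\|\pi')=\int\frac{(\pi-\pi')^2}{\pi'}.$$

Let $x_h=(s_1,a_1,\dots,s_h)$. For a policy that depends only on $x_h$, the value functions $V^\pi(x_h)$ and $Q^\pi(x_h,a)$ are defined by the usual backward recursion. For a Markov policy they depend on $x_h$ only through $s_h$. We write $Q(x,\rho)=\sum_a\rho(a)Q(x,a)$ for an action distribution $\rho$, and $Q(x,\pi)$ when $\rho=\pi(\cdot|x)$.

### 2.2 Offline Data Collection and Safety

The dataset $\mathcal D$ consists of $N$ independent episodes $\tau_1,\dots,\tau_N$ from an unknown policy $\beta$. Its empirical mean and variance, both with divisor $N$, are $\hat{\mathbb E}$ and $\widehat{\operatorname{Var}}$. A learner is **$(\zeta,\delta)$-safe** if its output satisfies
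$$J(\hat\pi)\ge J(\beta)-\zeta$$
with probability at least $1-\delta$. Each upper bound uses at most one of the following assumptions.

**Assumption 2.1 (Policy class).** The learner knows a finite class $\Pi$ that contains $\beta$.

**Assumption 2.2 (Model class).** The learner knows a finite class $\mathcal M$ of MDPs that contains the true one.

**Assumption 2.3 (Value class).** The learner knows a finite class $\mathcal Q$ of $[0,1]$-valued functions of $(s,a)$. For every Markov policy $\pi$, some $Q\in\mathcal Q$ has $\|Q-Q^\pi\|_\infty\le\xi$.

Throughout, $c$ and $C$ denote positive universal constants.

## 3 Distributionally Robust Improvement of a Policy

We first recall the link between robustness and variance on which DROMO rests. For a function $z$ of the episode, put
$$\operatorname{Rob}_\varrho(z)=\inf\big\{\hat{\mathbb E}[\omega z]:\ \omega\in[0,\infty)^N,\ \hat{\mathbb E}\omega=1,\ \hat{\mathbb E}(\omega-1)^2\le\varrho\big\}.$$

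**Lemma 3.1 (Duchi and Namkoong, 2019).** *For real-valued $z$, $\operatorname{Rob}_\varrho(z)\ge\hat{\mathbb E}z-\sqrt{\varrho\,\widehat{\operatorname{Var}}\,z}$.*

This is the Cauchy–Schwarz inequality applied to $\hat{\mathbb E}[(\omega-1)(z-\hat{\mathbb E}z)]$.

**Distributionally robust actor.** Under Assumption 2.1, set $\varepsilon=\log(9|\Pi|^2/\delta)/N$. Let $\hat b$ maximize $\prod_i b(\tau_i)$ over $b\in\Pi$, and return
$$\hat\pi\in\arg\max_{\pi\in\Pi}L(\pi),\qquad L(\pi)=\operatorname{Rob}_{35^2\varepsilon}\Big(\big(\pi/\hat b-1\big)R\Big).\tag{1}$$
The ball absorbs the sampling error and the error of the clone $\hat b$, and it discards excessively large importance weights. Subtracting $1$ from the weight makes the variance penalty of order $\varepsilon$ for policies near the clone. We have not optimized the constants.

**Variance-regularized critic.** Without a policy class there is no clone on which to center the ball, so we move the regularizer into the critic. Put $W_h=\frac12(1+\sum_{k\ge h}r_k)\in[\frac12,1]$ and define the critic loss
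$$Y(Q,\pi;\tau)=\sum_{h=1}^H W_h\log\frac{1+Q(x_h,\pi)}{1+Q(x_h,a_h)}.\tag{2}$$
With $u_h=(Q(x_h,\pi)-Q(x_h,a_h))/(1+Q(x_h,\pi))$, the logarithm equals $u_h+u_h^2/2+\cdots$. The linear term is the conservative term of CQL and COMBO (Kumar et al., 2020; Yu et al., 2021). The quadratic term penalizes the spread of $Q$ across actions, as in DROMO. The reward weights make the loss a valid certificate of improvement (Lemma A.5).

For a model $M$ and a policy $\pi$, define $Z_0^{M,\pi}=1$ and
$$Z_h^{M,\pi}=\prod_{k\le h}\frac{1+V_M^\pi(x_k)}{1+Q_M^\pi(x_k,a_k)}.$$

**Algorithm 1 (DRIP with a critic).** Give every element of the class weight $\nu_1=1$. For $i=1,\dots,N$, perform the two updates for that class.

*With a model class:*

1. Choose $\pi_i$ so that, at every $x_h$,
$$\pi_i(\cdot|x_h)\in\arg\max_\rho\sum_{M}\frac{\nu_i(M)}{Z_{h-1}^{M,\pi_i}}\log\big(1+Q_M^{\pi_i}(x_h,\rho)\big).\tag{3}$$
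2. Set $\nu_{i+1}(M)=\nu_i(M)\exp\big(-Y(Q_M^{\pi_i},\pi_i;\tau_i)\big)$.

Return the policy that draws $i$ uniformly at the start of an episode and follows $\pi_i$. Appendix A.2 shows that (3) has a solution.

*With a value class,* and $\lambda=1/(H+1)$:

1. At every $s$, choose $\pi_i(\cdot|s)\in\arg\max_\rho\sum_Q\nu_i(Q)\log(1+Q(s,\rho))$.
2. Set $\nu_{i+1}(Q)=\nu_i(Q)\exp\big(-\lambda Y(Q,\pi_i;\tau_i)\big)$.

Return the Markov policy $\hat\pi(a|s)=\frac1N\sum_i\pi_i(a|s)$.

**Tabular actor.** In a tabular problem, one policy makes the total loss (2) nonnegative for every critic $Q(s,a)\ge0$ at once. For $s$ in layer $h$, it is the reward-weighted clone
$$\hat\pi(a|s)\ \propto\ \sum_{i=1}^N W_{i,h}\,\mathbf 1\{s_{i,h}=s,\ a_{i,h}=a\},\tag{4}$$
with an arbitrary choice at unvisited states.

## 4 Theoretical Analysis of DRIP

We state the upper bounds first and then show that their rates are optimal. Proofs are deferred to Appendix A.

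### 4.1 DRIP with a Policy Class

We measure the difficulty of a comparator through its interpolation with the behavior policy:
$$\Gamma(\pi)=\inf_{0<f\le1/2}\frac{D^2\big(f\pi+(1-f)\beta,\ \beta\big)+\varepsilon}{f}.$$

**Theorem 4.1 (Safety and improvement).** *Under Assumption 2.1, with probability at least $1-\delta$, the policy (1) satisfies, for all $\pi\in\Pi$ simultaneously,*
$$J(\pi)-J(\hat\pi)\ \le\ C\,\Gamma(\pi)\ \le\ C\Big(2\sqrt{\chi^2(\pi\|\beta)\,\varepsilon}+4\varepsilon\Big).$$
*In particular, taking $\pi=\beta$, it is $(4C\varepsilon,\delta)$-safe.*

The learner needs no propensities, value functions or coverage parameter. For contextual bandits, $\chi^2(\pi\|\beta)\le C^\pi-1$, where $C^\pi$ is the largest density ratio. The theorem therefore gives the interpolation $\sqrt{(C^\pi-1)/N}+1/N$ of Rashidinejad et al. (2021) for general policy classes and stochastic comparators. Their result is tabular and does not need Assumption 2.1.

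**Remark 4.2.** If only safety is wanted, it suffices to maximize $\prod_i\pi(\tau_i)^{R_i}$ over $\Pi$, with $0^0=1$. Indeed, $x^R\le1+R(x-1)$ gives
$$\mathbb E_\beta(\pi/\beta)^R\le1+J(\pi)-J(\beta).$$
By Markov's inequality, $\pi$ scores at least as well as $\beta$ with probability at most $e^{-N(J(\beta)-J(\pi))}$. A union bound gives $\zeta=\log(|\Pi|/\delta)/N$.

This rule does not compete with other policies. Take two arms with rewards $1$ and $0.9$, and let $\Pi$ consist of the uniform policy $\beta$ and the better arm. The rule returns $\beta$ as soon as the worse arm has been logged.

### 4.2 DRIP with a Model Class

**Theorem 4.3.** *Under Assumption 2.2, for every behavior policy, Algorithm 1 is $(\zeta,\delta)$-safe with*
$$\zeta=\frac{2\log(|\mathcal M|/\delta)}{N}.$$

### 4.3 DRIP with Linear and Non-linear Value Approximation

**Theorem 4.4.** *Under Assumption 2.3, for every behavior policy, Algorithm 1 is $(\zeta,\delta)$-safe with*
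$$\zeta=\frac{2(H+1)\log(|\mathcal Q|^2/\delta)}{N}+4H\xi.$$

No Bellman completeness or coverage is assumed.

**Corollary 4.5.** *Let $\phi(s,a)\in\mathbb R^d$ be known features with $\|\phi\|_2\le1$. Suppose that for every Markov policy, $Q^\pi=\langle\phi,\theta_h^\pi\rangle$ on layer $h$, with $\|\theta_h^\pi\|_2\le B$. Then one can achieve*
$$\zeta\le C\,\frac{dH^2\log(2+BN)+H\log(1/\delta)}{N}.$$

### 4.4 DRIP in Tabular Problems

**Theorem 4.6.** *For every behavior policy and any number of actions, with probability at least $1-\delta$ the policy (4) satisfies*
$$J(\hat\pi)-J(\beta)\ \ge\ \frac18\sum_s\frac{|\mathcal D(s)|}{N}\operatorname{Var}_{a\sim\hat\pi(\cdot|s)}Q^{\hat\pi}(s,a)\ -\ \frac{2S\log(9N)+2\log(1/\delta)}{N}.$$

The variance across actions appears here as a gain. The policy is computed in one pass over the data.

Any of these learners can also protect a pessimistic offline RL method, whatever notion of coverage that method uses.

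**Corollary 4.7.** *Let $\hat\pi$ be $(\zeta,\delta)$-safe. Suppose another method returns $\pi'$ and a number $\ell$ with $\ell\le J(\pi')$ with probability at least $1-\delta$. Put $u=\sqrt{\log(2/\delta)/(2N)}$. Output $\pi'$ if $\ell\ge\hat{\mathbb E}R+u$, and $\hat\pi$ otherwise. With probability at least $1-3\delta$, the output has value at least $\max\{J(\beta),\,\ell-2u\}-\zeta$.*

### 4.5 Lower Bounds

Both lower bounds hold already for $H=1$ and allow arbitrary randomized learners.

**Theorem 4.8 (Optimality).** *Let $K\ge3$, $\delta\le1/16$, $\chi\ge0$ and $\varepsilon_0=\log(K/\delta)/N$. For every learner there are an MDP, a class $\Pi$ of size at most $K$, and $\beta,\pi\in\Pi$ with $\chi^2(\pi\|\beta)\le\chi$, such that with probability greater than $\delta$,*
$$J(\pi)-J(\hat\pi)\ge c\min\{1,\sqrt{\chi\varepsilon_0}+\varepsilon_0\}.$$
*For $\chi=0$ this holds with $\pi=\beta$, even if the learner is also given exact model and value classes of size at most $K$. With $S\ge2$ states, every $(\zeta,\delta)$-safe learner has $\zeta\ge c\min\{1,(S+\log(1/\delta))/N\}$.*

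Thus Theorems 4.1 and 4.3 are minimax optimal up to universal constants.

**Theorem 4.9 (Rewards are necessary).** *Consider a learner that sees only the logged states and actions. It may be given exact policy, model and value classes of size at most $K$, where $K\ge2$.*

*(a) For $\delta\le1/16$, on some problem with one state and two actions, $J(\beta)-J(\hat\pi)\ge c\min\{1,\sqrt{\log(1/\delta)/N}\}$ with probability greater than $\delta$.*

*(b) If $K\ge(16N)^2$, then on some problem $J(\beta)-J(\hat\pi)\ge c\min\{1,\sqrt{\log K/N}\}$, both in expectation and with probability at least $1/2$.*

Observing rewards therefore reduces the number of episodes needed to match a stochastic demonstrator from order $\zeta^{-2}$ to order $\zeta^{-1}$.

## 5 Related Work

### 5.1 Safe Policy Improvement

Petrik et al. (2016) and Laroche et al. (2019) improve on a known baseline. The closest formulation to ours is that of Simão et al. (2020). They estimate the baseline in discounted tabular MDPs and pay a term of order $\sqrt{SA/N}$, where $A$ is the number of actions. Cheng et al. (2022) prove improvement over the behavior policy up to $N^{-1/2}$, using both a policy class and a value class. Recent $1/N$ rates for regularized objectives (for example, Zhao et al., 2026) concern a different target, defined through a given reference policy.

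### 5.2 Off-policy Learning

Variance penalization is due to Maurer and Pontil (2009), and Swaminathan and Joachims (2015) applied it to logged bandits. Faury et al. (2020) and Karampatziakis et al. (2020) use divergence balls with known propensities. Kallus and Zhou (2018) optimize worst-case improvement on a given baseline over a set of propensities. The interpolated ratio in Lemma A.4 appears in COMBO and DROMO, and as a weight correction in Metelli et al. (2021). The new point in Theorem 4.1 is that unknown propensities cost only an additive $O(\varepsilon)$.

### 5.3 Imitation and Reward-weighted Cloning

Foster et al. (2024) identify the variance across actions as the source of the slow term in cloning. Rajaraman et al. (2020) obtain an action-independent tabular rate of $\log N/N$ in expectation. By Theorem 4.9(a), it has no high-probability counterpart without rewards.

Moulin et al. (2025) study imitation under $Q^\pi$-realizability. Multiplicative weights over reward hypotheses go back to Syed and Schapire (2007). Joshi et al. (2025) combine such weights with online-to-batch conversion and obtain $1/N$ for optimal demonstrators in contextual bandits. Algorithm 1 follows that template, with the loss (2) and the log-optimal portfolio (Cover and Thomas, 2006) as the actor.

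Reward-weighted cloning and its improvement property at the population level are classical (Dayan and Hinton, 1997; Peters and Schaal, 2007). Russo (2026) interprets conditioning on success as a $\chi^2$ trust-region step. In Remark 4.2 and Theorem 4.6 we claim only the finite-sample guarantees. The constructions for Theorem 4.8 adapt standard ones (Rajaraman et al., 2020; Rashidinejad et al., 2021).

## 6 Conclusion and Discussion

When rewards are logged, not knowing the behavior policy costs order $1/N$ in safety. For policy classes and model classes we have determined this cost up to constants.

Three limitations remain. We do not know whether the factor $H$ in Theorem 4.4 or the logarithm in Theorem 4.6 is necessary. Apart from the tabular rule, our guarantees are statistical: the methods enumerate a class, and (3) requires a fixed point. Finally, the divergence in Theorem 4.1 is between laws of whole episodes and can be large for distant comparators. For those, Corollary 4.7 imports guarantees based on state-action coverage.

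## A Missing Proofs in Section 4

### A.1 Missing Proofs in Section 4.1

Since $\Gamma\ge2\varepsilon$ and $J\in[0,1]$, the first inequality of Theorem 4.1 is trivial when $\varepsilon>1/320$. Assume $\varepsilon\le1/320$. Call $b\in\Pi$ *close* if $D^2(b,\beta)\le2\varepsilon$.

**Lemma A.1.** *The clone $\hat b$ is close with probability at least $1-|\Pi|e^{-N\varepsilon}$.*

*Proof.* This is the standard likelihood argument. If $b$ is not close, Markov's inequality gives
$$\Pr\Big[\prod_i b(\tau_i)\ge\prod_i\beta(\tau_i)\Big]\le\big(\mathbb E_\beta\sqrt{b/\beta}\big)^N=\big(1-D^2(b,\beta)/2\big)^N\le e^{-N\varepsilon}.$$
Take a union bound over $b$. ∎

**Lemma A.2.** *Fix a close $b$ and a function $z$ with values in $[-1,1]$. Let $\sigma^2=\operatorname{Var}_\beta z$. With probability at least $1-4e^{-N\varepsilon}$,*
$$\max\big\{|\hat{\mathbb E}z-\mathbb E_bz|,\ |\widehat{\operatorname{Var}}\,z-\sigma^2|\big\}\le5\sigma\sqrt\varepsilon+5\varepsilon.$$

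*Proof.* Put $y=z-\mathbb E_\beta z$, so $|y|\le2$. Write
$$b-\beta=(\sqrt b-\sqrt\beta)^2+2\sqrt\beta(\sqrt b-\sqrt\beta).$$
By Cauchy–Schwarz,
$$|\mathbb E_bz-\mathbb E_\beta z|=\Big|\int y(b-\beta)\Big|\le4\varepsilon+2\sigma\sqrt{2\varepsilon}.$$
Apply Bernstein's inequality to $y$ and to $y^2$, whose variance is at most $4\sigma^2$. With the stated probability,
$$|\hat{\mathbb E}y|\le\sigma\sqrt{2\varepsilon}+\tfrac23\varepsilon,\qquad|\hat{\mathbb E}y^2-\sigma^2|\le2\sigma\sqrt{2\varepsilon}+\tfrac43\varepsilon.$$
The bound on the mean follows. Since $\sigma\le1$, we also have $(\hat{\mathbb E}y)^2\le3\varepsilon$. The bound on $\widehat{\operatorname{Var}}\,z=\hat{\mathbb E}y^2-(\hat{\mathbb E}y)^2$ follows. ∎

For $\pi,b\in\Pi$, let $g=(\pi/b-1)R$ where $b>0$. Where $b=0$, let $g=+\infty$ if $\pi R>0$ and $g=0$ otherwise. We use $0\cdot\infty=0$ and write $L_b(\pi)=\operatorname{Rob}_{35^2\varepsilon}(g)$. Then
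$$g\ge-1,\qquad \mathbb E_bg\le J(\pi)-J(b)\le1.$$

**Lemma A.3 (The objective is pessimistic).** *Fix $\pi$ and a close $b$. With probability at least $1-4e^{-N\varepsilon}$,*
$$L_b(\pi)\le J(\pi)-J(b)+320\varepsilon.$$

*Proof.* For $t\ge4$, let $z_t=\min(g,t)/t\in[-\frac14,1]$. The function $t\mapsto\operatorname{Var}_\beta z_t$ is continuous. As $t\to\infty$, $z_t\to\mathbf 1\{g=\infty\}$, so the limiting variance is at most
$$P_\beta(b=0)\le D^2(b,\beta)\le2\varepsilon.$$
Hence there is a nonrandom $t\ge4$ with $\operatorname{Var}_\beta z_t\le225\varepsilon$, and with equality unless $t=4$.

Put $z=z_t$, $m=\hat{\mathbb E}z$ and $v=\widehat{\operatorname{Var}}\,z$. By Lemma A.2,
$$m\le\mathbb E_bz+80\varepsilon,\qquad v\le305\varepsilon,\qquad\text{and}\quad v\ge145\varepsilon\ \text{ if }t>4.$$
Since $\mathbb E_bz\le\mathbb E_bg/t\le\frac14$, we have $-\frac14\le m\le\frac12$.

Take $\omega_i=(1-z(\tau_i))/(1-m)$. These weights are nonnegative, have mean $1$, and satisfy
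$$\hat{\mathbb E}(\omega-1)^2=v/(1-m)^2\le1220\varepsilon\le35^2\varepsilon.$$
They vanish wherever $g\ge t$, so $\omega g=t\omega z$. Therefore
$$L_b(\pi)\le t\,\hat{\mathbb E}[\omega z]=t\Big(m-\frac v{1-m}\Big)\le\mathbb E_bg+t\Big(80\varepsilon-\frac45v\Big).$$
The last term is negative if $t>4$, and at most $320\varepsilon$ if $t=4$. ∎

**Lemma A.4 (The objective is accurate).** *Fix $\pi$ and a close $b$. With probability at least $1-4e^{-N\varepsilon}$,*
$$L_b(\pi)\ge J(\pi)-J(b)-C\,\Gamma(\pi).$$

*Proof.* Choose a nonrandom $f\in(0,\frac12]$ such that $\eta=D^2(f\pi+(1-f)\beta,\beta)$ satisfies $(\eta+\varepsilon)/f\le2\Gamma(\pi)$. Put
$$b_f=f\pi+(1-f)b,\qquad z=R\,\frac{b_f-b}{b_f},\qquad\Lambda=\int\frac{(b_f-b)^2}{b_f},$$
with both ratios equal to $0$ where $b_f=0$. Since $b\le2b_f$, we have $z\in[-1,1]$.

We also have $z\le fg$. Where $b>0$, this is $1-1/x\le x-1$ with $x=b_f/b$. Where $b=0$, it follows from the definition of $g$.

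Next,
$$f\big(J(\pi)-J(b)\big)=\int zb_f=\mathbb E_bz+\int R\,\frac{(b_f-b)^2}{b_f}\le\mathbb E_bz+\Lambda.\tag{5}$$
From $\beta\le2b+2(\sqrt\beta-\sqrt b)^2$ and $\mathbb E_bz^2\le2\Lambda$ we get
$$\sigma^2:=\operatorname{Var}_\beta z\le4\Lambda+4\varepsilon.$$
On the event of Lemma A.2, $\hat{\mathbb E}z\ge\mathbb E_bz-8(\sigma^2+\varepsilon)$ and $\widehat{\operatorname{Var}}\,z\le9(\sigma^2+\varepsilon)$. The functional $\operatorname{Rob}$ is monotone and positively homogeneous, so Lemma 3.1 and (5) give
$$fL_b(\pi)\ge\mathbb E_bz-113(\sigma^2+\varepsilon)\ge f\big(J(\pi)-J(b)\big)-C(\Lambda+\varepsilon).\tag{6}$$

It remains to bound $\Lambda$. Since $b\le2b_f$,
$$\Lambda\le(1+\sqrt2)^2D^2(b_f,b)\le6D^2(b_f,b).$$
The inequality $|\sqrt{w+x}-\sqrt{w+y}|\le|\sqrt x-\sqrt y|$ for $w,x,y\ge0$ shows that $D(b_f,f\pi+(1-f)\beta)\le D(b,\beta)$. By the triangle inequality, $D(b_f,b)\le\sqrt\eta+2\sqrt{2\varepsilon}$. Thus $\Lambda\le12\eta+96\varepsilon$. Substitute this in (6) and divide by $f$. ∎

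*Proof of Theorem 4.1.* Apply Lemmas A.3 and A.4 to every pair $(\pi,b)$ with $b$ close, and apply Lemma A.1. The total failure probability is at most $9|\Pi|^2e^{-N\varepsilon}=\delta$. On the remaining event we may take $b=\hat b$, and for every $\pi\in\Pi$,
$$J(\hat\pi)-J(\hat b)+320\varepsilon\ \ge\ L(\hat\pi)\ \ge\ L(\pi)\ \ge\ J(\pi)-J(\hat b)-C\,\Gamma(\pi).$$
The value of the clone cancels. Since $\varepsilon\le\Gamma(\pi)/2$, the first inequality follows.

For the second, write $\chi^2=\chi^2(\pi\|\beta)$. Squared Hellinger distance is at most the $\chi^2$-divergence, so $D^2(f\pi+(1-f)\beta,\beta)\le f^2\chi^2$. If $\chi^2$ is finite, take $f=\min\{1/2,\sqrt{\varepsilon/\chi^2}\}$. ∎

### A.2 Missing Proofs in Sections 4.2–4.4

We use three standard facts. The first is the weighted AM–GM inequality: if $y_j>0$, $w_j\ge0$ and $\sum_jw_j\le1$, then
$$\prod_jy_j^{w_j}\le1+\sum_jw_j(y_j-1).\tag{7}$$

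The second is Markov's inequality for an exponential martingale. If $X_i$ is a function of $\tau_1,\dots,\tau_i$, then with probability at least $1-\delta$,
$$\sum_iX_i\le\sum_i\log\mathbb E[e^{X_i}\mid\tau_1,\dots,\tau_{i-1}]+\log(1/\delta).\tag{8}$$

The third is a first-order condition. If $\rho$ maximizes $\sum_j\nu_j\log(1+Q_j(x,\rho))$, then differentiating toward any action $a$ gives
$$\sum_j\nu_j\frac{1+Q_j(x,a)}{1+Q_j(x,\rho)}\le\sum_j\nu_j.\tag{9}$$

Put $w_h=r_h/2$ for $h<H$ and $w_H=(1+r_H)/2$. Then $W_h=\sum_{k\ge h}w_k$ and $\sum_hw_h=(1+R)/2\le1$.

**Lemma A.5 (The critic loss certifies improvement).** *Let $v\ge0$ be a function of the histories $x_h$, with $v(x_{H+1})=0$. In the true MDP, let $q(x_h,a)=\mathbb E[r_h+v(x_{h+1})\mid x_h,a]$, and set*
$$Y_v=\sum_hW_h\log\frac{1+v(x_h)}{1+q(x_h,a_h)}.$$
*For every behavior policy $\beta$,*
$$\mathbb E_\beta e^{Y_v}\le1+\tfrac12\big(\mathbb Ev(s_1)-J(\beta)\big).$$
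*In particular, $\mathbb E_\beta e^{Y(Q^\pi,\pi;\tau)}\le1+\frac12(J(\pi)-J(\beta))$.*

*Proof.* Let $Z_0=1$ and $Z_h=\prod_{k\le h}(1+v(x_k))/(1+q(x_k,a_k))$. Exchanging sums gives $Y_v=\sum_hw_h\log Z_h$. By (7),
$$e^{Y_v}\le1+\sum_hw_hZ_h-\tfrac12(1+R).\tag{10}$$
For $1\le h\le H+1$, define
$$U_h=\sum_{k<h}r_kZ_k+Z_{h-1}(1+v(x_h)).$$
Given the episode up to and including $a_h$, the variable $Z_h$ is known, and the conditional mean of $U_{h+1}$ is
$$\sum_{k<h}r_kZ_k+Z_h(1+q(x_h,a_h))=U_h.$$
This holds however $a_h$ was chosen. Since $U_{H+1}=2\sum_hw_hZ_h$, we obtain $\mathbb E_\beta\sum_hw_hZ_h=\frac12(1+\mathbb Ev(s_1))$. Take expectations in (10). The last claim is the case $v=V^\pi$. ∎

*Proof of Theorem 4.3.* We first show that (3) has a solution. The policies that depend on $x_h$ form a finite product of simplices. Map such a policy $\pi$ to the product, over all $x_h$, of the sets of maximizers in (3), computed with $\pi$ in place of $\pi_i$. Each objective is concave in $\rho$ and jointly continuous in $(\pi,\rho)$. The map therefore has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point.

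Write $Z_h^M=Z_h^{M,\pi_i}$. By (9), along every episode,
$$\sum_M\frac{\nu_i(M)}{Z_h^M}\le\sum_M\frac{\nu_i(M)}{Z_{h-1}^M}\le\dots\le\sum_M\nu_i(M).$$
By (7),
$$e^{-Y(Q_M^{\pi_i},\pi_i;\tau_i)}=\prod_h(1/Z_h^M)^{w_h}\le1+\sum_hw_h(1/Z_h^M-1).$$
Multiplying by $\nu_i(M)$ and summing shows that the total weight never increases. The final weight of the true model is thus at most $|\mathcal M|$, which means
$$\sum_iY(Q^{\pi_i},\pi_i;\tau_i)\ge-\log|\mathcal M|.$$
The policy $\pi_i$ depends only on earlier episodes. By (8), Lemma A.5 and $\log(1+x)\le x$, with probability at least $1-\delta$ the same sum is at most
$$\tfrac12\sum_i\big(J(\pi_i)-J(\beta)\big)+\log(1/\delta).$$
Since $J(\hat\pi)=\frac1N\sum_iJ(\pi_i)$, the theorem follows. ∎

*Proof of Theorem 4.4.* By (7),
$$e^{-\lambda Y(Q,\pi_i;\tau)}\le1+\sum_h\lambda W_h\Big(\frac{1+Q(s_h,a_h)}{1+Q(s_h,\pi_i)}-1\Big).$$
By (9), the total weight again never increases. Hence $\lambda\sum_iY(Q,\pi_i;\tau_i)\ge-\log|\mathcal Q|$ for every $Q\in\mathcal Q$. Combine this with (8) and a union bound. With probability at least $1-\delta$, every $Q\in\mathcal Q$ satisfies
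$$-\log(|\mathcal Q|^2/\delta)\le\sum_i\log\mathbb E_{\tau\sim P_\beta}\,e^{\lambda Y(Q,\pi_i;\tau)}.\tag{11}$$

Fix a dataset on which (11) holds. From now on $\pi_1,\dots,\pi_N$ and $\hat\pi$ are fixed, and expectations are over a fresh episode. Choose $Q\in\mathcal Q$ within $\xi$ of $Q^{\hat\pi}$. Then
$$Y(Q,\pi_i;\tau)\le Y(Q^{\hat\pi},\pi_i;\tau)+2H\xi.$$
Put
$$\bar Y=Y(Q^{\hat\pi},\hat\pi;\tau),\qquad \kappa_i(s)=\frac{1+Q^{\hat\pi}(s,\pi_i)}{1+Q^{\hat\pi}(s,\hat\pi)}.$$
Since $\lambda+\lambda\sum_hW_h\le1$, inequality (7) gives
$$e^{\lambda Y(Q^{\hat\pi},\pi_i;\tau)}=(e^{\bar Y})^\lambda\prod_h\kappa_i(s_h)^{\lambda W_h}\le1+\lambda(e^{\bar Y}-1)+\lambda\sum_hW_h\big(\kappa_i(s_h)-1\big).$$
By the definition of $\hat\pi$, $\sum_i(\kappa_i(s)-1)=0$ at every state. The last term therefore vanishes when summed over $i$. Using $\log x\le x-1$ and Lemma A.5, the right side of (11) is at most
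$$N\lambda\big(2H\xi+\mathbb E_\beta e^{\bar Y}-1\big)\le N\lambda\Big(2H\xi+\tfrac12\big(J(\hat\pi)-J(\beta)\big)\Big).$$
Rearranging proves the theorem. ∎

*Proof of Corollary 4.5.* In each layer take a $1/N$-net of the ball of radius $B$, of size at most $(1+2BN)^d$. Clip the resulting linear functions to $[0,1]$. Assumption 2.3 holds with $\xi=1/N$ and $\log|\mathcal Q|\le dH\log(1+2BN)$. ∎

*Proof of Theorem 4.6.* Apply (8) and Lemma A.5 to each of the $(N+1)^S$ functions $v$ from states to $\{0,\frac1N,\dots,1\}$. With probability at least $1-\delta$, all of them satisfy
$$\sum_iY_v(\tau_i)\le\frac N2\big(\mathbb Ev(s_1)-J(\beta)\big)+S\log(N+1)+\log(1/\delta).\tag{12}$$
Let $v$ be $V^{\hat\pi}$ rounded up to this grid. Then $\mathbb Ev(s_1)\le J(\hat\pi)+1/N$ and $q\le Q^{\hat\pi}+1/N$. Hence
$$\sum_iY_v(\tau_i)\ge\sum_iY(Q^{\hat\pi},\hat\pi;\tau_i)-H.$$

Let $W(s)\ge|\mathcal D(s)|/2$ be the total weight of the visits to $s$. Let $X_s=1+Q^{\hat\pi}(s,a)$ with $a\sim\hat\pi(\cdot|s)$. Grouping terms by state and using (4),
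$$\sum_iY(Q^{\hat\pi},\hat\pi;\tau_i)=\sum_sW(s)\big(\log\mathbb EX_s-\mathbb E\log X_s\big)\ge\frac1{16}\sum_s|\mathcal D(s)|\operatorname{Var}X_s.$$
The inequality holds because the second derivative of $-\log$ is at least $1/4$ on $[1,2]$.

Substitute into (12) and multiply by $2/N$. Since $H\le S$, we have $2S\log(N+1)+2H+1\le2S\log(9N)$, which gives the claim. ∎

*Proof of Corollary 4.7.* By Hoeffding's inequality, $|\hat{\mathbb E}R-J(\beta)|\le u$ with probability at least $1-\delta$. Work on this event and the two assumed ones. If $\pi'$ is chosen, then $J(\pi')\ge\ell\ge J(\beta)$. Otherwise $J(\beta)\ge\ell-2u$ and $J(\hat\pi)\ge J(\beta)-\zeta$. ∎

### A.3 Missing Proofs in Section 4.5

Put $\ell_\delta=\log(1/\delta)$. We use three elementary facts.

- **(F1)** If $U\in[0,1]$ and $\mathbb EU\ge1/4$, then $\Pr[U\ge1/8]\ge1/7$.
- **(F2)** For $\Delta\le1/8$, the KL divergence between the Bernoulli laws with means $\frac12\pm\Delta$ is at most $4\Delta^2/(\frac14-\Delta^2)\le18\Delta^2$.
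- **(F3)** If two laws have KL divergence at most $\ell_\delta/3$ and $\delta\le1/16$, every test errs under one of them with probability at least $\delta^{1/3}/4>\delta$. This is the Bretagnolle–Huber inequality.

*Proof of Theorem 4.8.* Both families below have states $0,1,\dots,d$ and are indexed by $\sigma\in\{\pm1\}^d$. State $0$ takes the leftover probability and pays nothing, and all policies in the class act identically there. The policy $\pi_\sigma$ plays $\sigma_j$ at state $j$. Put
$$U=\frac1d\sum_{j=1}^d\big(1-\hat\pi(\sigma_j|j)\big),\qquad d_K=\lfloor\log_2(K-1)\rfloor\ge\tfrac12\log K.$$

*First family.* Each state $j\ge1$ has probability $p$ and pays $\mathbf 1\{a=\sigma_j\}$. The behavior policy is $\pi_\sigma$, so $J(\beta)-J(\hat\pi)=dpU$. The policy, model and value classes each have $2^d$ elements.

Take $d=d_K$ and $p=\min\{1/d,1/(2N)\}$, and draw $\sigma$ uniformly. Each state $j\ge1$ is unseen with probability at least $1/2$, and its sign is then independent of the data. Thus $\mathbb EU\ge1/4$. By (F1), for some $\sigma$ the loss is at least $c\min\{1,d_K/N\}$ with probability at least $1/7$.

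Next take $d=1$ and $p=\min\{1/2,\ell_\delta/(4N)\}$. State $1$ is unseen with probability at least $e^{-2pN}\ge\sqrt\delta$. For one of the two signs, the loss is at least $p/2$ with probability at least $\sqrt\delta/2>\delta$.

These two bounds prove the case $\chi=0$. Taking $d=S-1$ in the first gives the tabular claim.

*Second family.* Let $\chi>0$, $m=\min\{1,\chi\}$ and $u=\min\{1,2/(1+\chi)\}$. Each state $j\ge1$ has probability $m/d$. Action $0$ pays nothing, and action $a=\pm1$ pays a Bernoulli reward with mean $\frac12+\Delta a\sigma_j$. The behavior policy plays each of $\pm1$ with probability $u/2$, and plays $0$ otherwise. Let $\Pi$ consist of $\beta$ and all the $\pi_\sigma$. For $\Delta\le1/8$,
$$\chi^2(\pi_\sigma\|\beta)=m(2/u-1)=\chi,\qquad J(\pi_\sigma)-J(\hat\pi)\ge2m\Delta U.$$
Set $\Delta=\frac18\min\{1,\sqrt{k/(Nmu)}\}$. By (F2), the KL divergence between the data laws for two sign vectors that differ in one place is at most $18Nmu\Delta^2/d\le k/(3d)$.

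- For $d=k=d_K$, Pinsker's inequality bounds their total variation distance by $1/2$. Averaging over $\sigma$ gives $\mathbb EU\ge1/4$, and (F1) applies.
- For $d=1$ and $k=\ell_\delta$, (F3) gives $U\ge1/2$ with probability greater than $\delta$ for one sign.

Since $m/u\ge\chi/2$, in both cases the loss is at least $c\min\{1,\chi,\sqrt{\chi k/N}\}$. If $\chi\ge k/N$, this equals $c\min\{1,\sqrt{\chi k/N}\}$. If $\chi<k/N$, the first family already gives a bound of at least that order. Taking the largest of the four bounds proves the theorem. ∎

*Proof of Theorem 4.9.* (a) Let $\sigma\in\{\pm1\}$ and $\Delta=\frac18\min\{1,\sqrt{\ell_\delta/N}\}$. The reward is $\mathbf 1\{a=\sigma\}$, and $\beta$ plays $\sigma$ with probability $\frac12+\Delta$. By (F2) and (F3), for one sign $\hat\pi(\sigma)\le1/2$ with probability greater than $\delta$. The loss is then at least $\Delta$.

(b) Let the state be uniform on $\{\pm1\}^K$, let the actions be $\pm1$, and put $\Delta^2=\min\{1,\log K/(2N)\}$. In problem $k$,
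$$\beta_k(a|s)=\frac{1+\Delta as_k}{2},\qquad r(s,a)=\frac{1+as_k}{2}.$$
Let $\gamma_k=\mathbb E_s\big[s_k\sum_aa\,\hat\pi(a|s)\big]$. The loss in problem $k$ is $(\Delta-\gamma_k)/2$. The coordinates $s_k$ are orthonormal, so Bessel's inequality gives $\sum_k\gamma_k^2\le1$.

Let $\mathbb E_0$ refer to data with uniformly random actions. Some $k$ has $\mathbb E_0\gamma_k^2\le1/K$. Under $\mathbb E_0$, the likelihood ratio of problem $k$ has second moment $(1+\Delta^2)^N\le\sqrt K$. By Cauchy–Schwarz,
$$\mathbb E_k|\gamma_k|\le K^{-1/4}\le\frac1{4\sqrt N}\le\frac\Delta4.$$
The expected loss is therefore at least $3\Delta/8$. By Markov's inequality, the loss is at least $\Delta/4$ with probability at least $1/2$. ∎
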